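# Worst-Case Noise Folding under Restricted Isometry and Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias-Castro and Eldar showed that an $n\times p$ measurement matrix that is nearly a tight frame multiplies the variance of pre-measurement noise by $p/n$. We determine, up to absolute constants and for Gaussian noise, what replaces this factor when near-tightness is dropped. Suppose the matrix has restricted isometry constant $\delta\le 1/2$ at order $s$ and the signal is $s/2$-sparse. The factor is then at most a constant times
$$1+\frac{p}{n_*}\Big(1+\frac{\log(1/\delta)}{s}\Big),\qquad n_*=\frac{s\log(ep/s)}{\delta^2}.$$
For every $n$ between a constant multiple of $n_*$ and $p/2$, we construct a matrix for which no estimator does better. Thus, for $n$ of order $n_*$, the factor $p/n$ survives exactly when $s\gtrsim\log(1/\delta)$. We obtain corresponding bounds for coherence, and we show that the multiplicative bound stated by Arias-Castro and Eldar for the coherence after whitening is false.

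**Keywords:** Compressed sensing, noise folding, restricted isometry, coherence, minimax risk.

## 1 Introduction

In compressed sensing (CS), a vector $x\in\mathbb R^p$ with at most $k$ nonzero entries is estimated from $n\ll p$ linear measurements. When noise enters both before and after the sensor, the data are
$$y=A(x+z)+w, \tag{1}$$
where $z$ and $w$ are white with variances $\sigma_0^2$ and $\sigma^2$. If $z=0$, the theory asks only that $A$ have small coherence or satisfy the restricted isometry property (RIP). A squared error of order $\sigma^2k\log(ep/k)$ is then attainable under Gaussian noise.

Arias-Castro and Eldar [3] treated $z\neq0$ by whitening. They showed that (1) behaves like a model with measurement noise alone, of variance $\gamma=\sigma^2+(p/n)\sigma_0^2$. The factor $p/n$ is known as *noise folding*. Their argument needs an extra hypothesis, namely that
$$\eta:=\|I-(n/p)AA^T\| \tag{2}$$
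is small. This holds for the usual random matrices, but it does not follow from the RIP or from low coherence.

Related analyses make similar assumptions. Davenport, Laska, Treichler and Baraniuk [8] take the rows of $A$ to be orthogonal and of equal norm. Their reduction to that case loses the condition number of $A$. The whitening argument has also been extended to low-rank matrices [11], and deterministic signal noise is studied in [4]. In the other direction, Candès and Davenport [7] proved that under Gaussian noise no matrix improves on $p/n$ by more than a constant; see also [1]. This settles the *best* matrix. We are not aware of a sharp result for the *worst* matrix with a given RIP constant or coherence, which is what governs guarantees stated in those terms.

We solve this problem for Gaussian noise. Let $A$ have RIP constant $\delta\le1/2$ at order $s\geq 2k$. Let $n_*=\delta^{-2}s\log(ep/s)$, the order of the number of rows at which random matrices acquire this property. An elementary argument bounds the folding factor by a constant times $1+\delta^2p/s$, which misses $p/n_*$ by a factor $\log(ep/s)$. For $n_*\lesssim n\le p/2$, our matching bounds have three consequences.

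- If $s\ge\log(1/\delta)$ and $n$ is of order $n_*$, every RIP matrix has folding factor $O(p/n)$. No hypothesis on $\eta$ is needed.
- Further rows do not help in the worst case: the factor can remain at $p/n_*$ up to $n=p/2$.
- If $s\ll\log(1/\delta)$, the factor can exceed $p/n$ by $\log(1/\delta)/s$ even for $n$ of order $n_*$. In particular, a matrix with the coherence of a random matrix, up to a constant, can fold noise by $(p/n)\log(n/\log p)$, already for $1$-sparse signals.

The upper bound uses tensor powers of the columns, a method due to Welch [14] and Sidelnikov [13] that also underlies Alon's rank bound [2]. It also uses the fact that the RIP forbids large one-signed blocks in the Gram matrix, an idea that appears in work of Gamarnik [10].

## 2 Worst-Case Noise Folding

### 2.1 Problem Formulation

Throughout, $z\sim N(0,\sigma_0^2I)$ and $w\sim N(0,\sigma^2I)$ are independent, with $\sigma,\sigma_0>0$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $A_i$ for the $i$th column of $A$, and $\|\cdot\|$ for the Euclidean or operator norm. The minimax risk is
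$$R_k(A)=\inf_{\hat x}\ \sup_{\|x\|_0\le k}\mathbb E\|\hat x(y)-x\|^2 .$$
A folding factor $f$ means a risk of order $(\sigma^2+f\sigma_0^2)\,k\log(ep/k)$.

For $2\le s\le p$ and $0<\delta\le1/2$, we say that $A$ satisfies RIP$(s,\delta)$ if
$$(1-\delta)\|h\|^2\le\|Ah\|^2\le(1+\delta)\|h\|^2\quad\text{for all $s$-sparse }h.$$
For unit-norm columns, RIP$(2,\mu)$ says that the coherence $\mu(A)=\max_{i\ne j}|A_i^TA_j|/(\|A_i\|\|A_j\|)$ is at most $\mu$. Put
$$L=\log\frac{ep}{s},\qquad D=s+\log\frac1\delta,\qquad n_*=\frac{sL}{\delta^2},\qquad F=\frac{\delta^2pD}{s^2L}=\frac p{n_*}\Big(1+\frac{\log(1/\delta)}s\Big).$$
Below, $C_0$ is an absolute constant, fixed in Section 3.2.

**Theorem 1.** *Let $1\le k\le s/2$.*

*(i) Every matrix satisfying RIP$(s,\delta)$, with any number of rows, has*
$$R_k(A)\le C\big(\sigma^2+(1+F)\sigma_0^2\big)\,k\log(ep/k).$$

*(ii) If $C_0n_*\le n\le p/2$, there is an $n\times p$ matrix with unit-norm columns, full row rank and RIP$(s,\delta)$ such that*
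$$R_k(A)\ge c\big(\sigma^2+(1+F)\sigma_0^2\big)\,k\log(ep/k).$$

**Theorem 2.** *Let $0<\mu\le1/4$ and $1\le k\le\min\{1/(4\mu),\,p/2\}$.*

*(i) Every matrix with unit-norm columns and coherence at most $\mu$ has*
$$R_k(A)\le C\big[(\sigma^2+\sigma_0^2)\,k\log(ep/k)+\sigma_0^2\,p\mu^2\,k\log(1/\mu)\big].$$

*(ii) If $4C_0\mu^{-2}\log p\le n\le p/2$, there is such a matrix, of size $n\times p$, with*
$$R_k(A)\ge c\big[(\sigma^2+\sigma_0^2)\,k\log(ep/k)+\sigma_0^2\,p\mu^2\,k\log(1/(k\mu))\big].$$

The two bounds in Theorem 2 match when $k\le\mu^{-1/2}$. Taking $k=1$ and $\mu^2=4C_0(\log p)/n$, with $64C_0\log p\le n\le p/2$, gives the factor $(p/n)\log(n/\log p)$ quoted above.

### 2.2 Equivalent Formulation

Write (1) as $y=Ax+v$, where $v=Az+w$ has covariance $Q=\sigma^2I+\sigma_0^2AA^T$. The upper bounds will rest on the matrix $H$, and the lower bounds on the matrix $W$, defined by
$$H:=A^TA-I,\qquad W:=Q^{-1/2}A.$$

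Let $\|\xi\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $\xi$ in absolute value. Suppose $\xi$ has at most $N$ entries, with $N\ge k$, and that they are centered Gaussian with variances at most $\nu$. Whatever their dependence,
$$\mathbb E\|\xi\|_{(k)}^2\le4\nu k\log(eN/k). \tag{3}$$
This follows from Jensen's inequality and $\mathbb E\exp(\xi_i^2/(4\nu))\le\sqrt2$.

Let $\hat x$ minimize $\|y-Ax'\|$ over $k$-sparse $x'$, and set $h=\hat x-x$. Under the hypotheses of either theorem, $\|Ah\|^2\ge\|h\|^2/2$; in Theorem 2 this is Gershgorin's bound. By optimality,
$$\|Ah\|^2\le2h^TA^Tv\le2\|h\|\,\|A^Tv\|_{(2k)},$$
so $\|h\|^2\le32\|A^Tv\|_{(k)}^2$. Now $A^Tv=Hz+(z+A^Tw)$, and (3) applies to the second summand. Hence
$$R_k(A)\le64\,\mathbb E\|Hz\|_{(k)}^2+C(\sigma^2+\sigma_0^2)\,k\log(ep/k). \tag{4}$$

For the lower bounds, note that observing $y$ is equivalent to observing $Wx+N(0,I)$. By [7, Th. 1], for any matrix $W'$ with $N\geq k$ columns, the minimax risk over $k$-sparse vectors in the model $W'x+N(0,I)$ is at least $(Nk/\|W'\|_F^2)\max\{1,\,c\log(N/k)\}$. Restricting the support of $x$ to a set $J$ with $|J|\ge k$ gives
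$$R_k(A)\ge c\,\frac{|J|}{\|W_J\|_F^2}\,k\log(e|J|/k), \tag{5}$$
where $W_J$ consists of the columns indexed by $J$. We will also use $\|W\|\le1/\sigma_0$.

A simple case is a tight frame with unit-norm columns. Every row of $H$ then has squared norm $p/n-1$, and (3) and (4) return the factor $p/n$. Under the RIP alone, a row of $H$ can have squared norm of order $\delta^2p/s$, which is $L$ times $p/n_*$. We must show that such rows are rare and that the noise in the other rows can be controlled jointly.

## 3 RIP and Coherence without Whitening

### 3.1 Gram Matrix Analysis

In this subsection $A$ satisfies RIP$(s,\delta)$ and $g\sim N(0,I_p)$. Our goal is the following estimate, in which the number of rows plays no role.

**Proposition 1.** *For $1\le k\le s$, we have $\mathbb E\|Hg\|_{(k)}^2\le CF\,k\log(ep/k)$.*

We use the RIP through the inequality
$$\|H_{S,J}\|\le3\delta\qquad\text{whenever }|S|,|J|\le s, \tag{6}$$
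where $H_{S,J}$ is the submatrix with rows $S$ and columns $J$. To verify it, cut each of $S$ and $J$ into three parts of size at most $\lfloor s/2\rfloor$. Each of the nine blocks lies in a principal submatrix of order at most $s$, so it has norm at most $\delta$.

We first show that few rows of $H$ are large.

**Lemma 1.** *Let $\ell=\min\{s,\lceil L/2\rceil\}$. If $N\ge\max\{k,|U|\}$, where $U\subseteq\{1,\dots,p\}$, then*
$$\mathbb E\|(Hg)_U\|_{(k)}^2\le C\,\frac{\delta^2p}{s}\Big(1+\frac{k\log(eN/k)}{\ell}\Big).$$

*Proof.* Let $S$ index the $\ell$ rows of $H$ of largest norm, and let $h_j\in\mathbb R^\ell$ be the restriction of column $j$ to $S$. The unit sphere of $\mathbb R^\ell$ has a $1/2$-net of size at most $5^\ell\le5e^L\le14p/s$. Assign each $j$ to a net point $u$ with $u^Th_j\ge\|h_j\|/2$.

Cut each of the resulting classes into as few groups of size at most $s$ as possible. There are at most $p/s+5^\ell\le15p/s$ groups. For a group $J$ assigned to $u$, (6) gives
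$$\sum_{j\in J}\|h_j\|^2\le4\|u^TH_{S,J}\|^2\le36\delta^2 .$$
The squared norms of the rows in $S$ therefore sum to at most $540\delta^2p/s$. Every other row has squared norm at most $540\delta^2p/(s\ell)$. Bound the coordinates in $S$ by their total variance, and apply (3) to the others. ∎

This will suffice when $s\ge L$. For smaller $s$, we show that any large set of columns has coherence $O(\delta/s)$ in the sense of high moments.

**Lemma 2.** *Let $t\ge1$ be an integer, and let $i,j$ be independent and uniform on a set $U$ of $N\ge e^{5Dt}$ column indices. Then*
$$\big(\mathbb E\,(A_i^TA_j)^{2t}\big)^{1/(2t)}\le9\delta/s .$$

*Proof.* We use the Kővári–Sós–Turán theorem [12]: an $N\times N$ zero-one matrix with no $b\times s$ submatrix of ones has at most $(s-1)^{1/b}N^{2-1/b}+(b-1)N$ ones.

Put $\xi=s|A_i^TA_j|/(3\delta)$, and note that $\xi\le s/\delta\le e^D$. Fix $1\le u\le e^D$, and let $b=\lceil s/u^2\rceil\le s$. A $b\times s$ submatrix of $H$ with all entries above $3\delta u/s$ would have norm above $3\delta u\sqrt{bs}/s\ge3\delta$, contrary to (6). The fraction of pairs in $U\times U$ with $H_{ij}>3\delta u/s$ is therefore at most
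$$(s/N)^{1/b}+b/N\le2(s/N)^{1/b}.$$
The same holds for $-H$. Adding the event $i=j$, and using $s/N\le e^{-4Dt}$, we get
$$\mathbb P(\xi>u)\le5e^{-4Dt/b}.$$

If $u\ge\sqrt s$, then $b=1$ and $e^{-4Dt}\le u^{-4t}$. If $u<\sqrt s$, then $b\le2s/u^2$, and since $D\ge s$ we have $e^{-4Dt/b}\le e^{-2tu^2}\le u^{-4t}$. Hence $\mathbb P(\xi>u)\le5u^{-4t}$ for all $u\ge1$. Integrating gives $\mathbb E\,\xi^{2t}\le6\le3^{2t}$. ∎

The next lemma turns this moment bound into a bound on quadratic forms. Call an $n\times n$ matrix $M$ *$t$-admissible* if $M\succeq0$, $\|M\|\le1$ and $\|M\|_F^2\le t$. Such matrices form a convex set. Put
$$\rho:=27\delta/s .$$

**Lemma 3.** *If $t\ge1$ is an integer, $|U|\ge e^{5Dt}$ and $M$ is $t$-admissible, then*
$$\frac1{|U|}\sum_{i\in U}A_i^TMA_i\le\rho .$$

*Proof.* Let $a,a'$ be independent, uniformly chosen columns indexed by $U$. Choose coordinates in which $M=\operatorname{diag}(\theta_1,\dots,\theta_n)$, and write $m_\beta=\mathbb E\,a^\beta$ for a multi-index $\beta$. The multinomial theorem gives
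$$\mathbb E(a^Ta')^{2t}=\sum_{|\beta|=2t}\frac{(2t)!}{\beta!}m_\beta^2,\qquad \mathbb E(a^TMa)^t=\sum_{|\alpha|=t}\frac{t!}{\alpha!}\theta^\alpha m_{2\alpha}.$$
By the inequalities of Jensen and Cauchy–Schwarz,
$$(\mathbb E\,a^TMa)^{2t}\le\mathbb E(a^Ta')^{2t}\cdot\binom{2t}{t}^{-1}\sum_{|\alpha|=t}\prod_l\binom{2\alpha_l}{\alpha_l}\theta_l^{2\alpha_l}.$$
The last sum is the coefficient of $\zeta^t$ in $\prod_l(1-4\theta_l^2\zeta)^{-1/2}$, a series with nonnegative coefficients. Evaluating at $\zeta=1/8$ bounds it by
$$8^t\prod_l(1-\theta_l^2/2)^{-1/2}\le8^t\exp\Big(\sum_l\theta_l^2/2\Big)\le(8\sqrt e)^t .$$
Since $\binom{2t}t\ge2^t$ and $4\sqrt e<9$, we obtain $\mathbb E\,a^TMa\le3\big(\mathbb E(a^Ta')^{2t}\big)^{1/(2t)}$. Now apply Lemma 2. ∎

*Proof of Proposition 1.* Since $k\le s$, we have $\log(ep/k)\ge L$. If $s\ge L$, then $\ell\ge L/2$, and Lemma 1 with $N=p$ gives the result.

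Assume from now on that $s<L$, so that $\ell\ge s/2$. Because $\|\cdot\|_{(k)}^2\le k\|\cdot\|_\infty^2$ and $FL=\delta^2pD/s^2$, it is enough to prove
$$\mathbb E\|Hg\|_\infty^2\le Cp\rho^2D. \tag{7}$$
Lemma 1 with $k=1$ shows that
$$\mathbb E\|(Hg)_U\|_\infty^2\le Cp\rho^2D\qquad\text{whenever }|U|\le e^{5D}. \tag{8}$$
We may therefore assume $p>e^{5D}$. Set $T=\lfloor(\log p)/(5D)\rfloor\ge1$. By appending zero rows to $A$, we may also assume $n\ge T$.

*Step 1: the spectrum.* Let $\Sigma=AA^T/p$. For $1\le t\le T$, let $P_t$ be the projection onto the first $t$ vectors of an eigenbasis of $\Sigma$, ordered by decreasing eigenvalue. Put $\Sigma_t=(I-P_t)\Sigma$.

Lemma 3, applied to all $p$ columns, says that $\operatorname{tr}(M\Sigma)\le\rho$ for every $t$-admissible $M$. Taking $M=P_t$ gives
$$\operatorname{tr}(P_t\Sigma)\le\rho,\qquad\text{and hence}\qquad\|\Sigma_t\|\le\rho/t .$$
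We claim that $\kappa:=\|\Sigma_t\|_F/\sqrt t$ is also at most $\rho/t$. This is clear if $\kappa\le\|\Sigma_t\|$. Otherwise $M=\Sigma_t/\kappa$ is $t$-admissible, and $t\kappa=\operatorname{tr}(M\Sigma)\le\rho$.

It follows that $(t/\rho)\Sigma_t$ is $t$-admissible. By convexity, so is
$$M_t=\tfrac12\big(P_t+(t/\rho)\Sigma_t\big).$$

*Step 2: exceptional columns.* Let $E_t=\{i:A_i^TM_tA_i>\rho\}$. Lemma 3 forces $|E_t|<e^{5Dt}$. For $i\notin E_t$,
$$\|P_tA_i\|^2\le2\rho,\qquad A_i^T\Sigma_tA_i\le2\rho^2/t. \tag{9}$$
Define $U_t=E_{t+1}\setminus E_t$ for $1\le t<T$, and let $U_T$ be the complement of $E_T$. Every $i\notin E_1$ lies in some $U_t$: take the largest $t$ with $i\notin E_t$. Moreover, $|U_t|\le e^{5D(t+1)}\le e^{10Dt}$ for every $t\le T$.

*Step 3: the maximum.* Let $X=Ag/\sqrt p\sim N(0,\Sigma)$. For $i\in U_t$, (9) gives
$$|A_i^TX|\le\sqrt{2\rho}\,\|P_TX\|+|\xi_{i,t}|,\qquad\xi_{i,t}:=A_i^T(I-P_t)X .$$
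Here $\mathbb E\|P_TX\|^2\le\rho$, and $\xi_{i,t}$ is centered Gaussian with variance at most $2\rho^2/t$. Thus the variance falls as fast as $\log|U_t|$ can grow. For $u\ge1$, a union bound yields
$$\mathbb P\Big(\max_{t\le T}\max_{i\in U_t}\xi_{i,t}^2>4\rho^2(10D+u)\Big)\le\sum_{t\ge1}2e^{10Dt}e^{-t(10D+u)}\le4e^{-u}.$$
Consequently $\mathbb E\max_{i\notin E_1}(A_i^TX)^2\le C\rho^2D$.

Finally, $(Hg)_i=\sqrt p\,A_i^TX-g_i$, and $\mathbb E\|g\|_\infty^2\le4\log(ep)$. This last term is at most $Cp\rho^2$, because $\rho\ge e^{-D}$ and $p>e^{5D}$ imply $p\rho^2\ge p^{3/5}$. This controls the coordinates outside $E_1$. Those in $E_1$ are covered by (8), and (7) follows. ∎

### 3.2 Worst-Case Construction

We now build a matrix in which a few columns collect a small amount of noise from many others.

By [9, Th. 9.2], there is an absolute constant $C_1\ge1$ with the following property. If $m\ge C_1n_*$ and $s\le p'\le p$, an $m\times p'$ matrix with independent uniform entries $\pm m^{-1/2}$ satisfies RIP$(s,\delta/2)$ with probability at least $1/2$. Fix
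$$m=\lceil C_1n_*\rceil,\qquad C_0=\max\{4C_1,32\}.$$

**Proposition 2.** *Assume $C_0n_*\le n\le p/2$. Let the integer $0\le d\le\min\{m,\sqrt p/4\}$ and the number $\tau>0$ satisfy*
$$\tau^2s\min\{d,s\}\le\delta^2/16,\qquad\tau^2sd\le\delta/8. \tag{10}$$
*Then there is an $n\times p$ matrix with unit-norm columns, full row rank and RIP$(s,\delta)$ such that:*

*(a) $\|W_J\|_F^2\le2m/\sigma_0^2$ for some set $J$ with $|J|\ge p/2$;*

*(b) $\|W_i\|^2\le4/(\sigma_0^2\tau^2p)$ for $1\le i\le d$.*

*Proof.* Note that $m+d\le2m\le n$. Put $p'=p-n+m$. Choose an $m\times p'$ matrix $\Phi$ with entries $\pm m^{-1/2}$, full row rank and RIP$(s,\delta/2)$. One exists because a $j$-dimensional subspace contains at most $2^j$ sign vectors, so the random matrix above is rank deficient with probability at most $2^{m-p'}<1/2$.

Let $\Pi$ be the projection onto $\ker\Phi$, which has rank $q=p-n\ge p/2$. If $K$ is a $d\times p'$ matrix of independent signs, each entry of $K\Pi K^T-qI$ has mean zero and variance at most $2q$. Thus
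$$\mathbb E\|K\Pi K^T-qI\|_F^2\le2d^2q\le q^2/4,$$
and we can fix a sign matrix $K$ with $K\Pi K^T\succeq(p/4)I$. Define
$$A=\begin{pmatrix}I_d&\tau K&0\\0&\sqrt{1-d\tau^2}\,\Phi&0\\0&0&I_{n-m-d}\end{pmatrix}.$$
This matrix has unit-norm columns and full row rank.

For an $s$-sparse unit vector $h=(h_1,h_2,h_3)$,
$$\|Ah\|^2-1=2\tau h_1^TKh_2+\tau^2\|Kh_2\|^2+\big[(1-d\tau^2)\|\Phi h_2\|^2-\|h_2\|^2\big].$$
By (10), the absolute values of the three terms are bounded, respectively, by
$$2\tau\|h_1\|_1\|h_2\|_1\le\tau\sqrt{s\min\{d,s\}}\le\frac\delta4,\qquad\tau^2d\|h_2\|_1^2\le\frac\delta8,\qquad\frac\delta2+d\tau^2\le\frac{5\delta}8 .$$
So $A$ satisfies RIP$(s,\delta)$.

For (a), let $J$ be the middle block of columns. Then $W_J$ has rank at most $m+d\le2m$ and norm at most $1/\sigma_0$.

For (b), take $u=\big(0,\ \tau^{-1}\Pi K^T(K\Pi K^T)^{-1}e_i,\ 0\big)$. Then $Au=A_i$ and $\|u\|^2\le4/(\tau^2p)$. Hence $\|W_i\|^2=\|Wu\|^2\le4/(\sigma_0^2\tau^2p)$. ∎

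### 3.3 Restricted Isometry Analysis

We can now assemble the two halves of the first theorem.

*Proof of Theorem 1.* Part (i) follows from (4) and Proposition 1.

For part (ii), consider any matrix given by Proposition 2, and any $k\le p/2$. Apply (5) first to all columns, using $\|W\|_F^2\le p/\sigma^2$, and then to the set $J$ in (a). This gives
$$R_k(A)\ge c\Big(\sigma^2+\frac p{n_*}\sigma_0^2\Big)k\log(ep/k). \tag{11}$$
Since $p\ge n_*\ge s/\delta^2$, we have $p/n_*\ge1$ and $\log(1/\delta)\le L$. If $s>L$, then $1+F\le3p/n_*$, so (11) with $d=0$ finishes the proof.

If $s\le L$, choose
$$d=\lceil s/\delta\rceil,\qquad\tau=\delta/(4s).$$
Then $d\le2s/\delta\le n_*\le m$ and $16d^2\le64n_*\le p$, and (10) holds. Apply (5) to the first $d$ columns and use (b). For all $k\le d$,
$$R_k(A)\ge c\,\sigma_0^2\,\frac{\delta^2p}{s^2}\,k\log\frac{s}{k\delta}. \tag{12}$$
For $k\le s/2$ we have $\log(s/(k\delta))\ge\log(1/\delta)$ and $\log(ep/k)\le L+\log s\le2L$. Therefore
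$$R_k(A)\ge c\,\sigma_0^2\,\frac p{n_*}\,\frac{\log(1/\delta)}s\,k\log(ep/k).$$
Averaging this with (11) completes the proof. ∎

### 3.4 Coherence Analysis

The second theorem uses the same propositions with $s=2$ and $\delta=\mu$, now for larger sparsity levels $k$.

*Proof of Theorem 2.* Proposition 1 with $k=1$ gives
$$\mathbb E\|Hg\|_\infty^2\le Cp\mu^2\log(1/\mu). \tag{13}$$
Part (i) follows from (4) and $\|\cdot\|_{(k)}^2\le k\|\cdot\|_\infty^2$.

For part (ii), note that $n_*\le4\mu^{-2}\log p$, that $L\ge2$, and that $k\le\lceil2/\mu\rceil=d$. Both (11) and (12) therefore apply, and their average gives the claim. ∎

Estimate (13) can be read as a dimension-free form of Alon's bound [2]. Indeed, $\|W\|_F^2\le n/\sigma_0^2$ for every matrix. Comparing (5) with Theorem 2(i) at $k=1$ and $\sigma=\sigma_0$ recovers his inequality
$$n\ge c\min\Big\{p,\ \frac{\log p}{\mu^2\log(1/\mu)}\Big\}.$$
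Our example shows that $\log(1/\mu)$ cannot be removed from (13) for any $p\ge C\mu^{-2}\log p$. It does not decide whether that factor is needed in Alon's bound.

## 4 RIP and Coherence with Whitening

The analysis in [3] passes to the whitened matrix $B=\sqrt\gamma\,W$. We show that this route meets an obstacle for each of the two measures. First, once $\eta$ is unrestricted, the lower RIP constant of $B$ can tend to zero, even in the range where Theorem 1 gives the factor $p/n$.

**Proposition 3.** *If $C_0n_*\le n\le p/2$ and $\sigma^2\le\sigma_0^2p/n$, there is an $n\times p$ matrix with unit-norm columns and RIP$(s,\delta)$ for which $\|B_1\|^2\le4/\log(ep/s)$.*

*Proof.* Apply Proposition 2 with $d=1$ and $\tau=\delta/(4\sqrt s)$. Since $\gamma\le2\sigma_0^2p/n$, part (b) gives $\|B_1\|^2\le128s/(\delta^2n)\le4/L$. ∎

Second, Proposition 2 of [3], in its arXiv version, states that $\mu(B)\le(1+\eta_2)\mu(A)$ for $\eta<3/4$, where $\eta_2$ depends only on $\eta$. Its proof bounds $|A_i^T(\gamma Q^{-1}-I)A_j|$ by a multiple of $|A_i^TA_j|$. The operator norm supplies only a multiple of $\|A_i\|\|A_j\|$, and the loss is in fact additive. Put
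$$\epsilon=\|Q/\gamma-I\|=\frac{\sigma_0^2p}{n\gamma}\,\eta .$$

**Proposition 4.** *If $\epsilon<1$, then $\mu(B)\le(\mu(A)+\epsilon)/(1-\epsilon)$. Conversely, let $n\ge4$ be a power of $4$, and let $2\le r\le n/2+1$ be an integer. There is an $n\times(r-\frac12)n$ matrix with unit-norm columns such that*
$$\mu(A)=n^{-1/2},\qquad\eta=\frac1{2r-1},\qquad\mu(B)\ge\epsilon .$$

*Proof.* The matrix $V=(1-\epsilon^2)\gamma Q^{-1}$ has spectrum in $[1-\epsilon,1+\epsilon]$. For unit vectors $a,a'$, we thus have $|a^TVa'|\le|a^Ta'|+\epsilon$ and $a^TVa\ge1-\epsilon$. This proves the first claim.

For the second, $\mathbb R^n$ contains $n/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm n^{-1/2}$ [6]. Take $r$ of them, the first being the standard basis. From the second basis, delete the vectors whose first two coordinates are equal. There are exactly $n/2$ of these, because the first two rows of that basis matrix are orthogonal. The remaining vectors of all $r$ bases form $A$.

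Then $AA^T=rI-P$, where $P$ projects onto the span of the deleted vectors. This gives the stated value of $\eta$. Moreover, $P(e_1+e_2)=e_1+e_2$ and $P(e_1-e_2)=0$. Hence $e_1\pm e_2$ are eigenvectors of $Q/\gamma$ with eigenvalues $1\mp\epsilon$. The whitened images of the columns $e_1$ and $e_2$ therefore have squared norms $1/(1-\epsilon^2)$ and inner product $\epsilon/(1-\epsilon^2)$. ∎

With $\sigma=\sigma_0$ and $r=2$, this gives $\eta=1/3$ and $\mu(B)\ge1/5$, while $\mu(A)=n^{-1/2}\to0$. With $r$ of order $n^{1/4}$, the ratio $\mu(B)/\mu(A)$ diverges even though $\eta\to0$. The RIP bound in Proposition 1 of [3] is not affected.

## 5 Conclusion

For Gaussian noise, $\delta\le1/2$, sparsity at most $s/2$ and $C_0n_*\le n\le p/2$, the worst noise folding factor of an RIP$(s,\delta)$ matrix has order $(p/n_*)(1+\log(1/\delta)/s)$. The near-tightness hypothesis of [3] can therefore be dropped, at the cost of a constant, precisely when $n\asymp n_*$ and $s\gtrsim\log(1/\delta)$. Outside that regime, the matrices of Section 3.2 fold more noise than $p/n$ for every estimator. Under a coherence assumption alone, our bounds match for $k\le\mu^{-1/2}$, and a logarithmic gap remains when $k$ approaches $1/\mu$.
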